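\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pint}{P_{\mathsf{int}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the number of subproblems needed to cover the edge of a Pareto critical set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a smooth unconstrained multiobjective optimization problem with $k$ objectives whose KKT-weighted Hessians are invertible, and let $m$ be the maximal rank of the Jacobian on the Pareto critical set. The edge of this set is known to be covered by the $\binom{k}{m}$ subproblems with $m$ objectives. For every $m\ge2$ we determine how many of them are needed for an exact covering in the worst case. If the gradients, viewed as functions, lie in an affine space of dimension $d$, where $m\le d<k$, then the answer is the number of $(m-1)$-dimensional faces of the cyclic $d$-polytope with $k$ vertices. This number is attained by convex quadratic objectives whose Hessians are arbitrarily close to the identity. In particular, for $d\ge\min\{2m,k-1\}$ there are such problems in which not a single subproblem can be omitted.
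\end{abstract}

\section{Introduction}

A multiobjective optimization problem (MOP) becomes harder to solve as the number $k$ of objectives grows, so it is attractive to replace it by \emph{subproblems} that involve only a few of them. Gebken, Peitz and Dellnitz \cite{GPD} showed that this is possible for the \emph{edge} of the Pareto critical set. Under a regularity assumption, the edge is contained in the union of the Pareto critical sets of the subproblems with $m$ objectives, where $m$ is the maximal rank of the Jacobian on the Pareto critical set \cite[Corollary~4.6]{GPD}. There are $\binom km$ such subproblems. In several examples of \cite{GPD} some of them turn out to be superfluous, and the question of which ones have to be solved is left open. It is natural to hope that, at least for well-conditioned convex problems, most of them can be discarded.

Much is known about the \emph{size} of the subproblems. For convex objectives in $n$ variables, Ward \cite{Ward} showed that boundary points of the efficient set are efficient for subproblems with at most $n$ objectives, and Ehrgott and Nickel \cite{EN} studied how many objectives are needed to decide Pareto optimality. The way in which the solution sets of subproblems fit together has been investigated by Lovison and Pecci \cite{LP} and, for strongly convex problems, by Hamada et al.\ \cite{HHIKT}. On the \emph{number} of subproblems required for the edge, the best bounds we are aware of are $\binom km$ from above and the following example from below. If the objectives are convex quadratics with a common Hessian, then the Pareto set is the convex hull of their minimizers (see e.g.\ \cite[Section~3.2.1]{ABOT}). For $m=n$ one then has to cover the facets of a polytope, which requires of the order of $k^{\lfloor n/2\rfloor}$ subproblems in the worst case \cite{McM}.

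The goal of this article is to close this gap exactly. We consider $C^2$ problems that are \emph{regular} in the sense that the weighted Hessian is invertible for every Pareto critical point and every KKT multiplier. The answer depends on one further parameter, the dimension $d$ of the affine hull of the functions $\nabla f_1,\dots,\nabla f_k$. We prove that for $2\le m\le n$ the worst-case number of subproblems is the number of $(m-1)$-dimensional faces of the cyclic $d$-polytope with $k$ vertices (Theorem~\ref{thm:main}). This number equals $\binom km$ precisely when $d\ge\min\{2m,k-1\}$. Hence the covering in \cite{GPD} cannot be shortened by even one subproblem in general, while it can always be shortened for smaller $d$. The extremal problems consist of convex quadratics with Hessians arbitrarily close to the identity. Our lower bounds concern exact coverings, and we make no claim about approximations of the edge.

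The upper bound is obtained by applying the Upper Bound Theorem of McMullen and Stanley \cite{McM,Sta} to a polytope whose vertices are gradient fields. The main work lies in the two constructions that attain it. One is based on Newton's identities. The other uses widely separated scales, a device familiar from deformed products of polytopes \cite{AZ}. In the plane it is related in spirit to the quadratic number of changes in the convex hull of linearly moving points \cite{AGHV}.

The article is organized as follows. Section~\ref{sec:prelim} collects notation and facts about cyclic polytopes. In Section~\ref{sec:upper} we prove the upper bound. Section~\ref{sec:lower} contains the constructions, the main result and examples. We close with some open questions in Section~\ref{sec:concl}.

An example in the plane shows what we are aiming at. The Pareto set of $k$ circular paraboloids is a polygon, so at most $k$ pairs of objectives are needed for its boundary. Now let $\tau_i:=\Lambda^{2i}$ and $a_i:=i+\frac12$, and consider
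\begin{equation}\label{eq:planar}
f_i(x)=\tfrac12x_1^2+\tfrac12(1+2\eta\tau_i)x_2^2-\delta\big(a_i+\eta\tau_i(4i+1)\big)x_1x_2-a_ix_1+\delta\eta\tau_i\,i(2i+1)\,x_2
\end{equation}
for $i=1,\dots,k$, $k\ge3$. Choose $\Lambda$ large, then $\eta>0$ small and then $\delta>0$ small. These paraboloids are as close to circular as we like. Nevertheless, each of the $\binom k2$ pairs contributes an arc to the boundary of the Pareto set that no other pair meets (see Example~\ref{ex:planar}).

\section{Multiobjective optimization and cyclic polytopes}\label{sec:prelim}

\subsection{Multiobjective optimization}

Let $f=(f_1,\dots,f_k):\R^n\to\R^k$ be twice continuously differentiable and write $[k]:=\{1,\dots,k\}$. The set of \emph{KKT multipliers} of $x\in\R^n$ is
\[
A(x):=\Big\{\alpha\in\R^k:\ \alpha\ge0,\ \sum_i\alpha_i=1,\ Df(x)^\top\alpha=0\Big\}.
\]
The \emph{Pareto critical set} is the closed set $P:=\{x:A(x)\ne\emptyset\}$, which we assume to be nonempty. If all objectives are strictly convex, it coincides with the set of Pareto optimal points. We denote by $\Pint$ the set of points with a strictly positive multiplier. For $I\subseteq[k]$ we denote by $P^I$ the Pareto critical set of the subproblem $(f_i)_{i\in I}$, that is, the set of points with a multiplier that vanishes outside $I$.

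For $Y\subseteq\R^n$, the \emph{tangent cone} $\Tan(Y,x)$ consists of $0$ and all limits of sequences $u_j$ such that $x+t_ju_j\in Y$ for some $t_j\downarrow0$. As in \cite[Definition~3.16]{GPD}, the \emph{edge} of $P$ is
\[
P_E:=\{x\in P:\Tan(\Pint,x)\ne-\Tan(\Pint,x)\}.
\]

\begin{definition}
Let $H(x,\alpha):=\sum_i\alpha_i\nabla^2f_i(x)$. We call $f$ \emph{regular} if $H(x,\alpha)$ is invertible for all $x\in P$ and $\alpha\in A(x)$.
\end{definition}

This is the hypothesis of \cite[Lemma~3.3]{GPD}. (The standing assumption of that article asks for invertibility only at strictly positive multipliers.) It holds whenever all Hessians are positive definite.

\begin{definition}
Let $Q:=\conv\{\nabla f_1,\dots,\nabla f_k\}$, formed in the vector space of all maps $\R^n\to\R^n$, and let
\[
m(f):=\max_{x\in P}\rk Df(x),\qquad d(f):=\dim Q .
\]
By $\nu(f)$ we denote the smallest size of a family $\mathcal J$ of $m(f)$-element subsets of $[k]$ with $P_E\subseteq\bigcup_{I\in\mathcal J}P^I$.
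\end{definition}

For $x\in P$ the affine hull of the vectors $\nabla f_i(x)$ contains $0$ and is therefore their linear span. It is also the image of $\aff Q$ under evaluation at $x$. Hence $m(f)\le d(f)\le k-1$.

\subsection{Some facts about cyclic polytopes}

For $1\le d<k$ and $\tau_1<\dots<\tau_k$, the \emph{cyclic polytope} $C(k,d)$ is the convex hull of the points $(\tau_i,\tau_i^2,\dots,\tau_i^d)$. An \emph{inner block} of $I\subseteq[k]$ is a maximal run of consecutive elements of $I$ that contains neither $1$ nor $k$. Let $\omega(I)$ be the number of inner blocks of odd size. For $1\le m\le d$ define
\[
\mathcal C_m(k,d):=\{I\subseteq[k]:|I|=m,\ m+\omega(I)\le d\},\qquad \Phi_m(k,d):=|\mathcal C_m(k,d)|.
\]
By Shephard's form of Gale's evenness condition \cite{She}, $\mathcal C_m(k,d)$ consists of the vertex sets of the $(m-1)$-dimensional faces of $C(k,d)$. We will use the Upper Bound Theorem in the following form.

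\begin{theorem}[\cite{McM,Sta}]\label{thm:UBT}
A triangulation of the $(d-1)$-dimensional sphere with $k$ vertices has at most $\Phi_m(k,d)$ simplices with $m$ vertices, for $1\le m\le d$.
\end{theorem}

It is classical that $\Phi_m(k,d)=\Theta(k^{\min\{m,\lfloor d/2\rfloor\}})$ for fixed $m$ and $d$ (see e.g.\ \cite[Chapter~8]{Zie}). We need two more properties.

\begin{lemma}\label{lem:Phi}
The number $\Phi_m(k,d)$ is nondecreasing in $k$ and in $d$. It equals $\binom km$ if and only if $d\ge\min\{2m,k-1\}$.
\end{lemma}
\begin{proof}
Monotonicity in $d$ is clear. Inserting a new index that does not belong to $I$ next to the first index outside $I$ defines an injection $\mathcal C_m(k,d)\to\mathcal C_m(k+1,d)$. Finally, the $k-m$ indices outside $I$ enclose $k-m-1$ gaps, so the largest possible value of $\omega(I)$ is $\min\{m,k-m-1\}$.
\end{proof}

\section{Reducing the number of subproblems}\label{sec:upper}

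In this section we show that the subproblems needed for the edge can be read off from the boundary of the polytope $Q$.

\subsection{Tangent cones}

Let $\alpha\in A(x)$ be such that $H(x,\alpha)$ is invertible. By the Implicit Function Theorem, the equation $Df(y)^\top\beta=0$ has a locally unique $C^1$ solution $y=\pi(\beta)$ with $\pi(\alpha)=x$, defined for $\beta$ near $\alpha$ in the hyperplane $\sum_i\beta_i=1$. Its derivative is
\begin{equation}\label{eq:Dpi}
D\pi(\beta)\gamma=-H(\pi(\beta),\beta)^{-1}Df(\pi(\beta))^\top\gamma\qquad\text{for }\sum_i\gamma_i=0 .
\end{equation}
This map provides tangent directions of $P$, and the following lemma restricts them.

\begin{lemma}\label{lem:tan}
Let $x\in P$ and $u\in\Tan(P,x)$. Then there is some $\alpha\in A(x)$ such that $-H(x,\alpha)u$ is a nonnegative combination of $\nabla f_1(x),\dots,\nabla f_k(x)$.
\end{lemma}
\begin{proof}
Let $t_j\downarrow0$, $u_j\to u$ and $\alpha^j\in A(x+t_ju_j)$. Passing to a subsequence, we have $\alpha^j\to\alpha\in A(x)$. Taylor's formula gives
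\[
0=Df(x)^\top\alpha^j+t_jH(x,\alpha^j)u_j+o(t_j).
\]
Divide by $t_j$ and use that a finitely generated cone is closed.
\end{proof}

\begin{lemma}\label{lem:notedge}
Let $f$ be regular and let $x\in\Pint$ with $\rk Df(x)=m(f)$. Then $x\notin P_E$.
\end{lemma}
\begin{proof}
Write $m=m(f)$ and $T_\alpha:=H(x,\alpha)^{-1}\im Df(x)^\top$ for $\alpha\in A(x)$. Let $\alpha\in A(x)$ be strictly positive and let $\pi$ be as above. For $\beta$ near $\alpha$ we have $\pi(\beta)\in\Pint$. The rank of $Df(\pi(\beta))$ is then at most $m$ by definition and at least $m$ by semicontinuity. Since $Df(\pi(\beta))^\top\beta=0$, the restriction on $\gamma$ in \eqref{eq:Dpi} does not change the image, so $D\pi$ has constant rank $m$ near $\alpha$.

By the Constant Rank Theorem, $\pi$ maps a neighborhood of $\alpha$ submersively onto an $m$-dimensional submanifold $M\subseteq\Pint$. If $\beta\in A(x)$ is close to $\alpha$, then $\pi(\beta)=x$ by local uniqueness, and so $T_\beta$ is the tangent space of $M$ at $x$. Thus $\alpha\mapsto T_\alpha$ is locally constant on the set of strictly positive multipliers of $x$. This set is convex and dense in $A(x)$. By continuity, $T_\alpha$ is the same subspace $T$ for all $\alpha\in A(x)$.

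We have $T\subseteq\Tan(\Pint,x)$ because $M\subseteq\Pint$, and Lemma~\ref{lem:tan} gives the reverse inclusion. So the tangent cone is a linear space.
\end{proof}

\subsection{The polytope of objectives}

The relative boundary $\partial Q$ can be triangulated without new vertices, for instance by pulling the vertices one after another (see \cite{DRS}). Fix such a triangulation $\mathcal T$, label each vertex by one index $i$ for which it equals $\nabla f_i$, and identify simplices with their sets of labels.

\begin{theorem}\label{thm:upper}
Let $f$ be regular with $m:=m(f)\ge1$. Then
\[
P_E\subseteq\bigcup_{I\in\mathcal T,\ |I|=m}P^I .
\]
In particular, $\nu(f)\le\Phi_m(k,d(f))$.
\end{theorem}
\begin{proof}
Let $x\in P_E$, $V:=\im Df(x)^\top$ and $r:=\dim V$. Evaluation at $x$ maps $\aff Q$ onto $V$. We first find some $J\in\mathcal T$ with $|J|\le m$ and $x\in P^J$.

\emph{Case 1}: $r<m$. The set $\{g\in\aff Q:g(x)=0\}$ is an affine space of dimension $d(f)-r\ge1$ that meets the compact set $Q$. It therefore meets $\partial Q$, and hence some simplex $K\in\mathcal T$. This means $0\in\conv\{\nabla f_i(x):i\in K\}\subseteq V$. Carath\'eodory's theorem yields $J\subseteq K$ with $|J|\le r+1\le m$ and $x\in P^J$.

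\emph{Case 2}: $r=m$. By Lemma~\ref{lem:notedge} we have $x\notin\Pint$, so $0$ is not in the relative interior of $\conv\{\nabla f_i(x):i\in[k]\}$. Hence there is a vector $v$ such that the numbers $v^\top\nabla f_i(x)$ are nonnegative and not all zero. The affine function $g\mapsto v^\top g(x)$ is nonnegative and not identically zero on $Q$, and it vanishes at $g^*:=\sum_i\alpha_i\nabla f_i$ for $\alpha\in A(x)$. So $g^*\in\partial Q$, and the function vanishes on the whole simplex $K\in\mathcal T$ that contains $g^*$ in its relative interior. The vectors $\nabla f_i(x)$, $i\in K$, thus lie in the $(m-1)$-dimensional space $V\cap v^\perp$ and have $0$ in their convex hull. Again Carath\'eodory's theorem yields $J$.

All maximal simplices of $\mathcal T$ have $d(f)\ge m$ vertices, so $J$ is contained in some $I\in\mathcal T$ with $|I|=m$, and $x\in P^I$. The last assertion follows from Theorem~\ref{thm:UBT} and Lemma~\ref{lem:Phi}.
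\end{proof}

\section{Problems in which the subproblems cannot be omitted}\label{sec:lower}

We will now construct problems that attain the bound of Theorem~\ref{thm:upper}. Until Section~\ref{sec:main} we assume $2\le n<k$ and aim at $m=n$. It is convenient to work with general vector fields first and to turn them into gradients afterwards.

\subsection{Witnesses}

Let $G=(G_1,\dots,G_k)$ be a system of $C^1$ vector fields on $\R^n$. For $I\subseteq[k]$ with $|I|=n$, let $G_I(x)$ be the square matrix with columns $G_i(x)$, $i\in I$.

\begin{definition}
A point $x$ is a \emph{witness} for $I$ if the following conditions hold.
\begin{itemize}
\item[(W1)] The kernel of $G_I(x)$ is spanned by a strictly positive vector $\alpha$.
\item[(W2)] There is some $v\in\R^n$ with $v^\top G_i(x)=0$ for $i\in I$ and $v^\top G_i(x)>0$ for $i\notin I$.
\item[(W3)] The gradient of $\det G_I$ at $x$ is not zero.
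\end{itemize}
\end{definition}

Under (W1) and (W2), the adjugate of $G_I(x)$ is a nonzero multiple of $\alpha v^\top$. By Jacobi's formula, (W3) is then equivalent to
\begin{equation}\label{eq:W3}
v^\top\sum_{i\in I}\alpha_iDG_i(x)\ne0 .
\end{equation}

\begin{lemma}\label{lem:stable}
Let $x$ be a witness for $I$.
\begin{enumerate}
\item All points near $x$ on the hypersurface $\det G_I=0$ are witnesses for $I$.
\item Every system that is sufficiently $C^1$-close to $G$ on a neighborhood of $x$ has a witness for $I$ near $x$.
\item If $\psi$ is a diffeomorphism of $\R^n$ and $T:\R^n\to GL_n(\R)$ is $C^1$, then $\psi^{-1}(x)$ is a witness for $I$ for the system $y\mapsto T(y)G_i(\psi(y))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G'$ be close to $G$, and let $x'$ be a zero of $\det G'_I$ close to $x$. The adjugate of $G'_I(x')$ is close to that of $G_I(x)$ and in particular nonzero. So $G_I'(x')$ has rank $n-1$, and its right and left kernels are spanned by vectors close to $\alpha$ and $v$. The strict inequalities in (W1) and (W2) persist, and so does (W3). This proves 1. It also proves 2., since $\det G_I$ takes both signs in every neighborhood of $x$, so that $\det G_I'$ has a zero near $x$.

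In 3., the vector $\alpha$ is unchanged, $v$ is replaced by $T^{-\top}v$, and the determinant is composed with $\psi$ and multiplied by a function without zeros.
\end{proof}

For gradient fields, a witness is a point of the edge that forces us to use $I$.

\begin{lemma}\label{lem:edge}
Let all Hessians of $f$ be positive definite at $x$, and let $x$ be a witness for $I$ for the system $(\nabla f_i)_i$. Then $\rk Df(x)=n$ and $x\in P_E\cap\partial P$. Moreover, $x\in P^J$ if and only if $I\subseteq J$.
\end{lemma}
\begin{proof}
The gradients with indices in $I$ span $v^\perp$ and the others lie outside $v^\perp$, so the rank is $n$. By (W2), every multiplier of $x$ vanishes outside $I$. By (W1), there is thus exactly one multiplier $\alpha$, and its support is $I$. This proves the last assertion.

Let $H:=H(x,\alpha)$ and $\beta:=(1/k,\dots,1/k)^\top$. The curve $s\mapsto\pi((1-s)\alpha+s\beta)$ lies in $\Pint$ for small $s>0$. By \eqref{eq:Dpi},
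\[
u:=-H^{-1}Df(x)^\top\beta\in\Tan(\Pint,x),
\]
and (W2) gives $v^\top Hu<0$. On the other hand, Lemma~\ref{lem:tan} and (W2) show that $v^\top Hu'\le0$ for all $u'\in\Tan(P,x)$. Hence $-u\notin\Tan(P,x)$, which implies $x\in P_E\cap\partial P$.
\end{proof}

\subsection{From triangular systems to quadratic objectives}

We call $G$ \emph{triangular} if the components $G_i^1,\dots,G_i^n$ of $G_i$ have the form
\begin{equation}\label{eq:tri}
\begin{aligned}
G_i^1(x)&=x_1-a_i,\\
G_i^l(x)&=c_lx_l+\ell_{il}(x_1,\dots,x_{l-1})\qquad(2\le l\le n-1),\\
G_i^n(x)&=x_n+\ell_{in}(x_1,\dots,x_{n-1})+\gamma_ix_1^2,
\end{aligned}
\end{equation}
where $a_i,\gamma_i\in\R$, the functions $\ell_{il}$ are affine, and the numbers $c_l\ge0$ do not depend on $i$. Such fields need be neither gradients nor affine. The next lemma shows that they can still be imitated by nearly spherical quadratics. The term $\gamma_ix_1^2$ is produced by bending the problem along a parabola.

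\begin{lemma}\label{lem:realize}
Let $G$ be triangular and $\varepsilon\in(0,1)$. There are quadratic functions $f_1,\dots,f_k$ with
\[
\|\nabla^2f_i-\Id\|<\varepsilon\qquad\text{and}\qquad d(f)\le\dim\aff\{G_1,\dots,G_k\}
\]
such that every $I$ that has a witness for $G$ also has a witness for $(\nabla f_i)_i$.
\end{lemma}
\begin{proof}
There are only finitely many sets $I$, so by Lemma~\ref{lem:stable} each of the following steps preserves the existence of all witnesses.

\emph{Step 1}: Replace every $c_l$ that is zero by a small positive number, and then divide the $l$-th component by $c_l$. We may thus assume that $c_l=1$ for all $l$.

\emph{Step 2}: For $\eta>0$ define affine fields $g_i$ by $g_i^l:=G_i^l$ for $l<n$ and
\[
g_i^n(y):=(1+\eta\gamma_i)y_n-a_iy_1+\eta\,\ell_{in}(y_1,\dots,y_{n-1}).
\]
The diffeomorphism $\psi(x):=(x_1,\dots,x_{n-1},x_1^2+\eta x_n)$ satisfies $g_i^l\circ\psi=G_i^l$ for $l<n$ and
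\[
\eta^{-1}\big(g_i^n(\psi(x))-x_1\,g_i^1(\psi(x))\big)=G_i^n(x)+\eta\gamma_ix_n .
\]
Up to a transformation as in part 3 of Lemma~\ref{lem:stable}, the system $g$ therefore tends to $G$ as $\eta\to0$, in the $C^1$ sense on compact sets. Fix $\eta$ so small that the witnesses persist and $\eta|\gamma_i|<\varepsilon/2$ for all $i$. We can write $g_i(y)=(D_i+L_i)y-b_i$ with $D_i=\mathrm{diag}(1,\dots,1,1+\eta\gamma_i)$ and a strictly lower triangular matrix $L_i$.

\emph{Step 3}: For $\delta>0$ let $S:=\mathrm{diag}(1,\delta,\dots,\delta^{n-1})$ and
\[
B_i:=D_i+SL_iS^{-1}+(SL_iS^{-1})^\top,\qquad f_i(x):=\tfrac12x^\top B_ix-(Sb_i)^\top x .
\]
Then
\[
S^{-1}\nabla f_i(Sy)=g_i(y)+S^{-2}L_i^\top S^2y .
\]
As $\delta\to0$ we have $SL_iS^{-1}=O(\delta)$ and $S^{-2}L_i^\top S^2=O(\delta^2)$. So for small $\delta$ the witnesses persist and $\|B_i-\Id\|<\varepsilon$.

Each step applies one and the same affine map to the coefficients of all $k$ fields. The dimension of their affine hull can therefore not increase.
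\end{proof}

\subsection{Dimensions below \texorpdfstring{$2n$}{2n}}

In the first construction, the coordinates of a witness are coefficients of a polynomial that defines a face of the cyclic polytope. The multiplier comes from the multiplicities of its roots.

\begin{lemma}\label{lem:newton}
Let $n\le d\le\min\{2n-1,k-1\}$. There is a triangular system $G$ with $\dim\aff\{G_1,\dots,G_k\}\le d$ that has a witness for every $I\in\mathcal C_n(k,d)$.
\end{lemma}
\begin{proof}
With the convention $x_0:=1$, let
\[
\Gamma^l(x,\tau):=x_l+\frac dl\sum_{r=0}^{l-1}x_r\tau^{l-r}\quad(1\le l\le n-1),\qquad
\Gamma^n(x,\tau):=x_n+\sum_{r=0}^{d-n}x_r\tau^{d-r},
\]
and set $G_i(x):=\Gamma(x,\tau_i)$ with $\tau_i:=3^i$. This system is triangular because $d-n\le n-1$. Its affine dimension is at most $d$, since $\Gamma$ has degree $d$ in $\tau$. Note that for $l<n$ the polynomial $\Gamma^l(x,\cdot)$ has degree exactly $l$ and does not depend on $x_n$.

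Let $I\in\mathcal C_n(k,d)$. We choose multiplicities $\mu_i\ge1$ for $i\in I$ and $\mu_0\in\{0,1\}$ with total sum $d$ such that the sum over each inner block is even. To this end, give multiplicity $2$ to one element of each odd inner block and multiplicity $1$ to all other elements of $I$. This uses $n+\omega(I)\le d$. Choose $\mu_0$ so that the remainder is even, and add the remainder to any $\mu_i$ with $i\in I$. The polynomial
\[
F(\tau):=\tau^{\mu_0}\prod_{i\in I}(\tau-\tau_i)^{\mu_i}=\sum_{r=0}^d\xi_r\tau^{d-r}
\]
then has the same sign $\sigma\in\{-1,1\}$ at all $\tau_j$ with $j\notin I$. Put $x_r:=\xi_r$ for $1\le r\le n-1$.

\emph{Condition (W2)}: The difference $F(\tau)-\sum_{r=0}^{d-n}x_r\tau^{d-r}$ has degree at most $n-1$. It can thus be written as $x_n+\sum_{l<n}w_l\Gamma^l(x,\tau)$, which defines $x_n$ and $w_1,\dots,w_{n-1}$. For $v:=\sigma(w_1,\dots,w_{n-1},1)^\top$ we obtain $v^\top G_i(x)=\sigma F(\tau_i)$, as required.

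\emph{Condition (W1)}: Let $s_j$ be the sum of the $j$-th powers of the $d$ roots of $F$. Newton's identities state that $l\xi_l+\sum_{r=0}^{l-1}\xi_rs_{l-r}=0$ for $1\le l\le d$. Multiplying by $d/l$ gives
\[
\mu_0\Gamma^l(x,0)+\sum_{i\in I}\mu_i\Gamma^l(x,\tau_i)=0\qquad(1\le l\le n-1).
\]
By Lagrange interpolation at the $n$ nodes $\tau_i$, $i\in I$, we have
\[
\Gamma^l(x,0)=\sum_{i\in I}\lambda_i\Gamma^l(x,\tau_i)\qquad\text{with}\qquad\lambda_i:=\prod_{j\in I\setminus\{i\}}(1-3^{i-j})^{-1}.
\]
So the first $n-1$ rows of $G_I(x)$ annihilate the vector with entries $\alpha_i:=\mu_i+\mu_0\lambda_i$. In the product $\lambda_i$, the factors with $j>i$ multiply to a positive number less than $(1-\sum_{r\ge1}3^{-r})^{-1}=2$, and each factor with $j<i$ has modulus at most $\frac12$. Hence $\lambda_i>0$ for $i=\min I$ and $|\lambda_i|<1$ otherwise, which shows $\alpha>0$. The first $n-1$ rows are linearly independent, because they are the values at $n$ distinct nodes of polynomials of degrees $1,\dots,n-1$. The last row is a combination of them by (W2), as $v_n\ne0$.

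\emph{Condition (W3)}: The last entry of the row vector in \eqref{eq:W3} is $v_n\sum_i\alpha_i\ne0$.
\end{proof}

\subsection{Dimension \texorpdfstring{$2n$}{2n}}

The preceding system has no room for $d=2n$, since the last component would have to contain one more free coefficient. We will use the quadratic term in \eqref{eq:tri} instead, together with $n$ different scales. Positivity of the multiplier will follow from the next lemma.

\begin{lemma}\label{lem:kernel}
Let $M(\Lambda)$ be a matrix with rows $l=1,\dots,n-1$ and columns $p=0,\dots,n-1$ such that
\[
M_{lp}=(u_{lp}+o(1))\Lambda^{h_{lp}}\qquad(\Lambda\to\infty),
\]
where $u_{lp}<0$ for $p<l$ and $u_{ll}>0$. Suppose that the increments $\Delta_{lp}:=h_{lp}-h_{l,p-1}$, $p\ge1$, satisfy
\begin{equation}\label{eq:incr}
\Delta_{lp}<\Delta_{pp}\quad\text{for }l<p,\qquad\Delta_{lp}\ge\Delta_{pp}\quad\text{for }l>p .
\end{equation}
Then for large $\Lambda$ the kernel of $M(\Lambda)$ is spanned by a strictly positive vector.
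\end{lemma}
\begin{proof}
The assertion is not affected by positive scalings of rows and columns. Divide column $p$ by $\Lambda^{\Delta_{11}+\dots+\Delta_{pp}}$, and then scale row $l$ so that its entry in column $l$ has exponent $0$. The new increments are $\Delta_{lp}-\Delta_{pp}$. By \eqref{eq:incr}, the new exponents in row $l$ are negative for $p>l$, zero for $p\in\{l-1,l\}$ and nonpositive for $p<l-1$. The scaled matrix therefore converges to a matrix $\bar M$ with
\[
\bar M_{lp}=0\ \ (p>l),\qquad\bar M_{ll}>0,\qquad\bar M_{l,l-1}<0,\qquad\bar M_{lp}\le0\ \ (p<l-1).
\]
Its columns $1,\dots,n-1$ form an invertible triangular matrix. Forward substitution shows that the solution of $\bar M\alpha=0$ with $\alpha_0=1$ is strictly positive. Both properties persist for matrices close to $\bar M$.
\end{proof}

\begin{lemma}\label{lem:complete}
For all $2\le n<k$ there is a triangular system $G$ with $\dim\aff\{G_1,\dots,G_k\}\le2n$ that has a witness for every $n$-element subset of $[k]$.
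\end{lemma}
\begin{proof}
Let $q(s):=s(2s+1)$. This polynomial has a simple zero at $0$ and is positive at all other integers. For a large parameter $\Lambda$ let $\tau_i:=\Lambda^{2i}$. If $n=2$, we take
\begin{equation}\label{eq:G2}
G_i(x):=\big(x_1-i-\tfrac12,\ \ x_2+\tau_i\,q(i-x_1)\big)^\top .
\end{equation}
If $n\ge3$, we take
\begin{align*}
G_i^1(x)&:=x_1-i-\tfrac12,\\
G_i^2(x)&:=\tau_i^2\,(i-x_1-\tfrac12),\\
G_i^l(x)&:=i\tau_i^l-x_{l-1}\tau_i^{l-1}\qquad(3\le l\le n-1),\\
G_i^n(x)&:=x_n+\tau_i\,q(i-x_1)-x_{n-1}\tau_i^{n-1}.
\end{align*}
These systems are triangular with $c_l=0$ and $\gamma_i=2\tau_i$. The field $G_i$ depends affinely on the $2n$ numbers $i$, $\tau_i$, $i\tau_i$, $i^2\tau_i$ and $\tau_i^l$, $i\tau_i^l$ $(2\le l\le n-1)$, which gives the bound on the dimension.

Let $I=\{i_0<i_1<\dots<i_{n-1}\}$. Since there are finitely many such sets, it suffices to find a witness for $I$ for all sufficiently large $\Lambda$.

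\emph{Step 1: A function of the index that vanishes exactly on $I$.} Define
\[
C_0:=\Lambda^{2i_0+1},\qquad C_1:=1,\qquad C_p:=C_{p-1}\Lambda^{1-2i_p}\quad(2\le p\le n-1)
\]
and $w_p(i):=C_p\tau_i^p$. Let $\phi_0(s):=-s$, $\phi_1:=q$ and $\phi_p(s):=s$ for $p\ge2$. For $\theta=(\theta_0,\dots,\theta_{n-1})$ consider
\[
F(i):=\sum_{p=0}^{n-1}w_p(i)\,\phi_p(i-\theta_p).
\]
With $i_n:=k+1$, define the \emph{level} of $i\in[k]$ by
\[
p(i):=\begin{cases}0&\text{if }i\le i_0,\\ 1&\text{if }i_0<i<i_2,\\ p&\text{if }i_p\le i<i_{p+1},\ 2\le p\le n-1.\end{cases}
\]
In particular, $p(i_p)=p$ for $0\le p\le n-1$. We have
\[
\frac{w_1(i)}{w_0(i)}=\Lambda^{2(i-i_0)-1},\qquad\frac{w_p(i)}{w_{p-1}(i)}=\Lambda^{2(i-i_p)+1}\quad(p\ge2).
\]
So the exponent of $w_p(i)/w_{p-1}(i)$ is a positive integer for $p\le p(i)$ and a negative integer for $p>p(i)$. Consequently,
\[
R_i(\theta,\lambda):=F(i)/w_{p(i)}(i)
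\]
is a polynomial in $\theta$ and $\lambda:=1/\Lambda$, and $R_i(\theta,0)=\phi_{p(i)}(i-\theta_{p(i)})$.

At $\theta^*:=(i_0,\dots,i_{n-1})$ and $\lambda=0$, the number $R_i$ is zero for $i\in I$ and positive for $i\notin I$. The Jacobian of $(R_{i_p})_p$ with respect to $\theta$ at this point is diagonal with entries $\pm1$. By the Implicit Function Theorem, for large $\Lambda$ there is some $\theta=\theta^*+o(1)$ with
\begin{equation}\label{eq:F}
F(i)=0\quad(i\in I),\qquad F(i)>0\quad(i\notin I).
\end{equation}

\emph{Step 2: Condition (W2).} Let $\kappa_2:=\theta_1+\frac12$ and $\kappa_l:=0$ for $l\ge3$. Put
\[
v_1:=C_0,\qquad v_l:=C_l\quad(2\le l\le n-1),\qquad v_n:=1
\]
and
\[
x_1:=\theta_1,\qquad x_l:=\frac{v_l}{v_{l+1}}(\theta_l-\kappa_l)\quad(2\le l\le n-1),\qquad x_n:=C_0\big(\theta_0-\theta_1+\tfrac12\big).
\]
Collecting powers of $\tau_i$, we obtain
\[
v^\top G_i(x)=\big[v_1(x_1-i-\tfrac12)+x_n\big]+\tau_i\,q(i-x_1)+\sum_{l=2}^{n-1}\tau_i^l\big[v_l(i-\kappa_l)-v_{l+1}x_l\big]=F(i).
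\]
So (W2) follows from \eqref{eq:F}.

\emph{Step 3: Conditions (W1) and (W3).} Let $M$ consist of the first $n-1$ rows of $G_I(x)$, with the sign of the first row reversed. As far as the respective rows exist, its entries are
\begin{align*}
M_{1p}&=i_p-\theta_1+\tfrac12,\\
M_{2p}&=\Lambda^{4i_p}\big(i_p-\theta_1-\tfrac12\big),\\
M_{lp}&=\Lambda^{2(l-1)i_p}\big(i_p\Lambda^{2i_p}-(\theta_{l-1}-\kappa_{l-1})\Lambda^{2i_l-1}\big)\qquad(l\ge3).
\end{align*}
Here $\theta_1\to i_1$, and $\theta_{l-1}-\kappa_{l-1}$ has a positive limit, namely $i_2-i_1-\frac12$ for $l=3$ and $i_{l-1}$ for $l>3$. Hence $M_{lp}=(u_{lp}+o(1))\Lambda^{h_{lp}}$ with $u_{lp}<0$ for $p<l$, $u_{lp}>0$ for $p\ge l$, and
\[
h_{1p}=0,\qquad h_{2p}=4i_p,\qquad h_{lp}=2(l-1)i_p+\max\{2i_p,\,2i_l-1\}\quad(l\ge3).
\]
Fix $p\ge1$ and let $s:=i_p-i_{p-1}\ge1$. The increments are $\Delta_{1p}=0$, $\Delta_{2p}=4s$ and, for $l\ge3$,
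\[
\Delta_{lp}=\begin{cases}2ls&\text{if }l<p,\\ 2(l-1)s+1&\text{if }l=p,\\ 2(l-1)s&\text{if }l>p.\end{cases}
\]
We check \eqref{eq:incr}. For $p=1$, all increments are at least $\Delta_{11}=0$. For $p=2$ we have $\Delta_{12}=0<4s=\Delta_{22}\le\Delta_{l2}$ for $l\ge3$. For $p\ge3$ we have $\Delta_{pp}=2(p-1)s+1$, while $\Delta_{lp}\le2(p-1)s$ for $l<p$ and $\Delta_{lp}\ge2ps$ for $l>p$.

By Lemma~\ref{lem:kernel}, the kernel of $M$ is spanned by some $\alpha>0$. The last row of $G_I(x)$ is a combination of the others by Step 2, so (W1) holds. Finally, the last entry of the row vector in \eqref{eq:W3} is $\sum_p\alpha_p>0$, which gives (W3).
\end{proof}

\subsection{The worst-case number of subproblems}\label{sec:main}

Combining the upper bound with the two constructions, we arrive at the main result of this article.

\begin{theorem}\label{thm:main}
Let $2\le m\le n$ and $m\le d\le k-1$. Among all regular $f:\R^n\to\R^k$ with $m(f)=m$ and $d(f)\le d$,
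\[
\max\nu(f)=\Phi_m(k,d).
\]
For every $\varepsilon\in(0,1)$ the maximum is attained by quadratic objectives with $\|\nabla^2f_i-\Id\|<\varepsilon$ that have the following property. For each $I\in\mathcal C_m(k,d)$, the edge contains a nonempty $(m-1)$-dimensional submanifold $M_I\subseteq P^I$ that is disjoint from $P^J$ for all $J\not\supseteq I$.
\end{theorem}
\begin{proof}
The inequality $\nu(f)\le\Phi_m(k,d)$ follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:Phi}.

For the converse, first let $n=m$. Take the system from Lemma~\ref{lem:newton} if $d<2n$, and the one from Lemma~\ref{lem:complete} otherwise. Lemma~\ref{lem:realize} turns it into quadratics $f_i$ with $\|\nabla^2f_i-\Id\|<\varepsilon$ and $d(f)\le d$ whose gradients have a witness for every $I\in\mathcal C_m(k,d)$. The Hessians are positive definite, so $f$ is regular. By part 1 of Lemma~\ref{lem:stable}, there is a piece $M_I$ of a hypersurface that consists of witnesses for $I$. Lemma~\ref{lem:edge} shows that $m(f)=m$ and that $M_I$ has the stated property. Every covering of $P_E$ by subproblems with $m$ objectives must therefore use all of $\mathcal C_m(k,d)$.

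If $n>m$, take the problem just constructed on $\R^m$ and replace $f_i(x)$ by $f_i(x)+\frac12\|y\|^2$ with $y\in\R^{n-m}$. The sets $P$, $\Pint$, $P_E$ and $P^J$ are replaced by their products with $\{0\}$, and $m(f)$ and $d(f)$ do not change.
\end{proof}

Taking $d=k-1$ shows that the covering in \cite[Corollary~4.6]{GPD} is optimal, and that larger subproblems help only in the obvious way.

\begin{corollary}\label{cor:all}
Let $2\le m\le n$, $k>m$ and $\varepsilon\in(0,1)$. There are $k$ quadratic objectives on $\R^n$ with $\|\nabla^2f_i-\Id\|<\varepsilon$ and $m(f)=m$ such that, for every family $\mathcal J$ of subsets of $[k]$,
\[
P_E\subseteq\bigcup_{J\in\mathcal J}P^J\quad\Longleftrightarrow\quad\text{every $m$-element subset of $[k]$ lies in some }J\in\mathcal J .
\]
In particular, all $\binom km$ subproblems with $m$ objectives are needed, and every covering by subproblems with at most $s\ge m$ objectives has at least $\binom km/\binom sm$ members.
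\end{corollary}
\begin{proof}
By Lemma~\ref{lem:Phi}, $\mathcal C_m(k,k-1)$ contains all $m$-element sets. The implication from left to right is thus given by Theorem~\ref{thm:main}. The other one follows from Theorem~\ref{thm:upper}, since $P^I\subseteq P^J$ for $I\subseteq J$.
\end{proof}

\begin{remark}
For $m=n$, the sets $M_I$ also lie in the topological boundary of $P$ by Lemma~\ref{lem:edge}. So all $\binom kn$ subproblems can be needed for the boundary considered by Ward \cite{Ward} as well. By Lemmas~\ref{lem:stable} and \ref{lem:edge}, the existence of the sets $M_I$ then persists under all perturbations of $f$ that are sufficiently $C^2$-small near the witnesses. In particular, the quadratic problems with $\nu(f)=\binom kn$ contain an open set.

The restriction $m\ge2$ is necessary for the assertion about quadratics. For $n=1$ the Pareto set of strictly convex quadratics is an interval, so two subproblems suffice, whereas $\Phi_1(k,d)=k$ for $d\ge2$.
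\end{remark}

\subsection{Examples}

\begin{example}
For ranks two and three, the worst-case numbers of subproblems are as follows (where $k>d$).
\[
\begin{array}{c|ccccc}
 & d=2 & d=3 & d=4 & d=5 & d\ge6\\ \hline
m=2 & k & 3k-6 & \binom k2 & \binom k2 & \binom k2\\[2pt]
m=3 & - & 2k-4 & k(k-3) & 2k^2-12k+20 & \binom k3
\end{array}
\]
For $m=2$ and $d=3$, the pairs needed in our construction are $\{1,j\}$, $\{j,j+1\}$ and $\{j,k\}$.
\end{example}

\begin{example}\label{ex:planar}
Applying Steps 2 and 3 in the proof of Lemma~\ref{lem:realize} to the system \eqref{eq:G2} yields the objectives \eqref{eq:planar} from the introduction. In the coordinates of \eqref{eq:G2}, the witness for a pair $i<j$ satisfies
\[
x_1=j+o(1),\qquad x_2=-\Lambda^{2i+1}\big(j-i-\tfrac12+o(1)\big).
\]
The first coordinate thus encodes the larger index, and the order of magnitude of the second coordinate encodes the smaller one. This is how a single boundary finds room for quadratically many pairs. In the coordinates of \eqref{eq:planar}, all these points are squeezed into a thin neighborhood of the parabola $x_2=\delta x_1^2$.
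\end{example}

\begin{example}
Let the objectives be quadratics whose positive definite Hessians span an $h$-dimensional space of matrices. Multiplying the objectives by positive constants does not change $P_E$, $m(f)$ or the sets $P^I$, so we may assume that all Hessians have the same trace. Then $d(f)\le n+h-1$. For $m(f)=n$ and $k\ge n+h$, Theorem~\ref{thm:upper} gives
\[
\nu(f)\le\Phi_n(k,n+h-1).
\]
For $h=1$ this is McMullen's bound on the number of facets of a polytope. For diagonal Hessians we have $h\le n$, so $O(k^{n-1})$ subproblems suffice for fixed $n$, and $3k-6$ suffice in the plane for $k\ge4$. For $k\ge5$, the example \eqref{eq:planar} can therefore not be replaced by separable convex quadratics.
\end{example}

\section{Conclusion and outlook}\label{sec:concl}

\subsection{Conclusion}

For regular problems of rank $m\ge2$, the worst-case number of subproblems needed to cover the edge is a face number of a cyclic polytope. Affine dependencies among the gradient fields are guaranteed to save subproblems exactly when they push the dimension $d$ below $\min\{2m,k-1\}$. A sufficient list can then be obtained from a triangulation of $\partial Q$, without solving any optimization problem. Strong convexity, quadratic objectives and good conditioning, on the other hand, do not lower the worst case at all.

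\subsection{Outlook}

The pieces $M_I$ in our constructions are very small compared with the Pareto set, and we have not tried to optimize their size. It would be interesting to know how large the smallest of them can be for a given condition number. We also do not know whether the bound $\Phi_n(k,2n-1)$ is attained by separable quadratics. Finally, for $m=n$ the minimizers in our examples are close to a degenerate position. This suggests asking how many subproblems are needed after a random perturbation of the objectives.

\end{document}
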